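# On the Memorization Capacity of One-Step Random Feature Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Zou (2026) observed that consistency distillation lowers memorization, and explained this in a random feature model whose width is proportional to the dimension $d$. We determine how far the effect extends in that model, with tanh-type features and $n\to\infty$ Gaussian training samples, $n\le\mathrm{poly}(d)$. Consider a one-step student of width $d^k$, $k=O(\log d)$, whose output has second moment $O(d)$. For any fixed $\eta>0$, all but $O(e^{-c\sqrt k})$ of its copying probability falls on at most $e^{(2+\eta)k}$ samples, whatever the teacher and the training rule. A matching construction shows that the constant 2 is optimal. For such students, reproducing a constant fraction of the training set therefore becomes possible at the quasi-polynomial width
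$$n^{(1/2+o(1))\log d}.$$
For the non-odd activations in our family, the least-squares student of a fully memorizing teacher starts to capture that teacher at the same width. The bound is specific to one-step sampling. At width proportional to $n\asymp d$, we construct a student that is close in mean square to the ideal generalizing model at every noise level, yet reproduces almost the whole training set in four steps.

## 1 Introduction

A diffusion model that fits its training objective exactly returns training samples. Deployed models are often distilled into one-step or few-step students, so it matters how much of this copying survives distillation.

Jiang and Zou (2026) found that little survives consistency distillation. On CIFAR-10, teachers that copy 3.7–5.9% of the time give one-step students that copy 0.01–0.02% of the time. Their explanation uses a random feature neural network (RFNN) of width $p\asymp d$. They derive a formula for the curvature of a local consistency loss and argue that it favors generalizing directions over memorizing ones.

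That analysis concerns one objective and one scaling of the width, and it does not bound the probability of producing a copy. It also leaves open why their two-step students copy much more often, at 0.5–3.2%. We therefore ask:

<p align="center"><i>How many training samples can a random feature student reproduce, under any training rule?</i></p>

We answer this for tanh-type activations and polynomially many Gaussian samples.

- **One-step students need quasi-polynomial width to memorize.** With output second moment $O(d)$, a student of polynomial width puts all but $\varepsilon$ of its copying probability on $O_\varepsilon(1)$ samples (Theorem 4.3). Up to width $d^{\kappa\log d}$ with $\kappa<1/2$, every student whose Fréchet distance to the population is $o(d)$ has a vanishing memorization ratio (Corollary 4.4).

- **The threshold is exact.** At width $d^{\kappa\log n}$, students with second moment $O(d)$ can reproduce a constant fraction of the training set if $\kappa>1/2$, and cannot if $\kappa<1/2$ (Theorem 4.5). For our non-odd activations, least-squares distillation of the exact empirical flow becomes nontrivial at $\kappa=1/2$, and copies almost everything for large $\kappa$ (Theorem 4.6).

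- **The bound fails for multistep sampling.** In the regime $p\asymp n\asymp d$, explicit students reproduce $d/\mathrm{polylog}\,d$ samples in two steps. If $p/(n+d)$ is a large constant, they reproduce almost all samples in four steps (Theorem 4.7). These students are constructed, not trained.

## 2 Related Work

**Memorization in Diffusion Models.** Biroli et al. (2024) describe how the exact empirical score drives trajectories onto training points. George et al. (2025) and Bonnaire et al. (2025) analyze RFNN scores at proportional width, where overfitting of the score sets in around $p=n$. Latourelle-Vigeant et al. (2026) study the lazy high-dimensional regime. These works concern scores, whereas we bound the output law of a generator.

**Consistency Distillation.** Consistency models and their multistep sampler are due to Song et al. (2023). Spagnoletti et al. (2026) give multistep error bounds under a uniform bound on the error of the learned step. Gao et al. (2026) compare stability certificates for one-step students and note that this gives no approximation lower bound. Agarwal and Kim (2026) report that a network regressed onto the exact memorizing flow map of categorical data can still generalize. Theorem 4.6 analyzes the analogous regression for RFNNs.

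**Limits of Generators and Random Features.** Salmona et al. (2022) and Issenhuth et al. (2023) use Gaussian isoperimetry to limit Lipschitz generators of multimodal laws. We assume no Lipschitz bound.

The closest technique is that of Ghorbani et al. (2021), extended by Mei et al. (2022). They show that about $d^k$ random features fit the degree-$k$ part of a target, for fixed $k$ and a target chosen independently of the features. We use their spherical harmonic decomposition. However, a generator can choose which noise to send to which sample after seeing the features, and the relevant degree is of order $\log n$. We therefore need a statement about the entire feature span at growing degree (Lemma 4.1). We combine it with the classical small-set expansion argument (O'Donnell, 2014, §9.5).

## 3 Definitions and Preliminaries

### 3.1 Random Feature Students

Let $\gamma=\mathcal N(0,I_d)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\gamma)$ norm. Logarithms are natural, and "whp" means with probability tending to one as $d\to\infty$.

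The samples $x_1,\dots,x_n$ are i.i.d. from $\gamma$, with $n\to\infty$ and $n\le d^{C_0}$ for a fixed $C_0$. Whp,
$$\max_{i,j}\left|\langle x_i,x_j\rangle/d-\mathbf 1_{i=j}\right|\le d^{-1/3}.\tag{1}$$

Independently, $W\in\mathbb R^{p\times d}$ has i.i.d. standard Gaussian entries. The features are
$$h(y)=\sigma(Wy/\sqrt d),\qquad \sigma=\tanh+\beta\operatorname{sech},$$
for a fixed $\beta\in\mathbb R$. The class of students is
$$\mathcal F_W=\{y\mapsto v+Ay+Bh(y):\ v\in\mathbb R^d,\ A\in\mathbb R^{d\times d},\ B\in\mathbb R^{d\times p}\}.$$
The parameters may depend on $W$ and the data in any way. The tanh student of Jiang and Zou has $\beta=0$, $v=0$ and $A=0$.

### 3.2 Sampling and Memorization

One-step sampling outputs $f(z)$ with $z\sim\gamma$. Multistep sampling uses one student $f_s\in\mathcal F_W$ per noise level:
$$Y_1=f_1(z),\qquad Y_s=f_s\big(e^{-t_s}Y_{s-1}+\sqrt{\Delta_{t_s}}\,\xi_s\big).$$
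Here $\Delta_t=1-e^{-2t}$, and the $\xi_s\sim\gamma$ are independent. We write $P_t$ for the law of $e^{-t}x_i+\sqrt{\Delta_t}\,\xi$ with $i$ uniform and $\xi\sim\gamma$.

We use the criterion of Yoon et al. (2023), as Jiang and Zou do. A point $y$ *copies* $x_i$ if $|y-x_i|<\frac13|y-x_j|$ for all $j\ne i$. This forces $|y-x_i|\le\frac12|x_i-x_j|$. Under (1) all pairwise distances are $(\sqrt2+o(1))\sqrt d$, so for large $d$,
$$|y-x_i|\le\sqrt d/3\ \Longrightarrow\ y\text{ copies }x_i\ \Longrightarrow\ \langle y,x_i\rangle\ge0.29\,d.\tag{2}$$

Given $W$ and the data, let $\pi_i$ be the probability that the output copies $x_i$. The *memorization ratio* and the *recall* are
$$\mathrm{Mem}=\sum_i\pi_i,\qquad \mathrm{Rec}=\sum_i\min\{\pi_i,1/n\}\le\mathrm{Mem}.$$
Recall measures how much of the empirical distribution is reproduced. The constant student $f\equiv x_1$ has $\mathrm{Mem}=1$ but $\mathrm{Rec}=1/n$.

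## 4 Theoretical Analysis

Constants $c,C>0$ may depend on fixed parameters such as $\beta,C_0,\eta,\kappa$, but not on $d,n,p,k$.

### 4.1 Spectral Structure of the Student Class

Write
$$z=\sqrt d\,\rho\,\theta,\qquad\theta\in S^{d-1},\qquad\rho=1+g/\sqrt{2d}.$$
Let $\nu$ be the law under which $\theta$ is uniform and $g$ is an independent standard Gaussian. It is close to $\gamma$ in total variation.

Let $\Pi_L$ be the projection in $L^2(\nu)$ onto the span of the functions $Y(\theta)g^s$, where $Y$ is a spherical harmonic of degree $\ell$ and $\ell+s\le L$. The radius counts as a variable of degree one here, although $|z|^2$ has degree two in $z$. This convention is what yields the sharp constant.

**Lemma 4.1 (Uniform degree bound).** *Fix $\eta\in(0,1)$. There is $k_0$ such that the following holds for $k_0\le k\le C_0\log d$, $p\le d^k$ and $L=\lceil(1+\eta)k\rceil$. Whp over $W$, every $f\in\mathcal F_W$ satisfies*
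$$\|f\|_\nu\le C\|f\|,\qquad\|f-\Pi_Lf\|_\nu\le Ce^{-c\sqrt k}\|f\|.$$

The proof is in Appendix A.2. It shows that the components of the features at a degree slightly above $k$ are nearly orthogonal, so no read-out can cancel them. They then dominate the components of degree above $L$.

An indicator of a set of measure $1/m$ has almost no weight below degree $\frac12\log m$. Together with Lemma 4.1, this gives the following.

**Lemma 4.2 (Students are nearly orthogonal to lookup tables).** *Fix $\eta\in(0,1)$, and let $1\le k\le C_0\log d$ and $p\le d^k$. Whp over $W$, the following holds for all data satisfying (1), all $f\in\mathcal F_W$, and all disjoint measurable sets $A_i$ with $\gamma(A_i)\le e^{-(2+\eta)k}$:*
$$\Big|\Big\langle f,\sum_ix_i\mathbf 1_{A_i}\Big\rangle_{L^2(\gamma)}\Big|\le Ce^{-c\sqrt k}\sqrt d\,\|f\|.$$

The proof is in Appendix A.3.

### 4.2 Capacity of One-Step Students

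**Theorem 4.3.** *Fix $\eta\in(0,1)$, and let $1\le k\le C_0\log d$ and $p\le d^k$. Whp over $W$, for all data satisfying (1), every one-step student $f\in\mathcal F_W$ satisfies*
$$\sum_{i:\ \pi_i\le e^{-(2+\eta)k}}\pi_i\ \le\ Ce^{-c\sqrt k}\,\frac{\|f\|}{\sqrt d}.$$
*At most $e^{(2+\eta)k}$ indices are missing from this sum.*

*Proof.* For each index in the sum, let $A_i=\{z:f(z)\text{ copies }x_i\}$, and let the other $A_i$ be empty. By (2), the inner product in Lemma 4.2 is at least $0.29\,d\sum_i\gamma(A_i)$. The last claim follows from $\sum_i\pi_i\le1$. ∎

At polynomial width we may take $k$ to be a large constant. If $\|f\|^2=O(d)$, all but $\varepsilon$ of the copying probability then lies on $O_\varepsilon(1)$ samples. Heavy copying of so few samples distorts the first two moments of the output, which gives a bound with no moment assumption.

Let $\mathrm{FD}(f)$ be the Fréchet distance to the population. This is the squared 2-Wasserstein distance between $\gamma$ and the Gaussian with the mean and covariance of $f(z)$.

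**Corollary 4.4 (Memorization under matched quality).** *Fix $\kappa\in(0,1/2)$ and let $p\le d^{\kappa\log d}$. Whp, uniformly over $f\in\mathcal F_W$,*
$$\mathrm{Mem}(f)\le16\,\mathrm{FD}(f)/d+o(1).$$

*Proof.* We may assume $\mathrm{FD}(f)\le d/16$, so that $\|f\|\le\frac54\sqrt d$. Apply Theorem 4.3 with $k=\kappa\log d$ and $(2+\eta)\kappa<1$. Up to $o(1)$, all copying falls on $o(d)$ samples.

Let $\Pi$ project onto the span of these samples. Projecting an optimal coupling gives $\|\Pi f\|\le\sqrt{\mathrm{FD}(f)}+o(\sqrt d)$. By (2), $|\Pi f(z)|\ge\sqrt d/4$ whenever one of these samples is copied. Markov's inequality finishes the proof. ∎

In this model, a good one-step student therefore has low memorization under every training objective.

### 4.3 The Width Threshold

**Theorem 4.5.** *Let $p=\lfloor d^{\kappa\log n}\rfloor$ for a fixed $\kappa>0$.*

*(a) If $\kappa<1/2$, then for every fixed $M$,*
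$$\sup\{\mathrm{Rec}(f):f\in\mathcal F_W,\ \|f\|^2\le Md\}\to0\quad\text{in probability}.$$

*(b) If $\kappa>1/2$, then whp some $f=Bh$ has $\|f\|^2\le Cd$ and $\mathrm{Rec}(f)\ge c$.*

The proof is in Appendix A.4. Part (b) shows that the 2 in Theorem 4.3 cannot be replaced by a smaller number. Its student uses no affine term, so the threshold also holds for the exact class studied by Jiang and Zou.

### 4.4 Distilling a Fully Memorizing Teacher

Let $F(z)$ be the endpoint at $t=0$ of the probability flow $\dot x=-x-\nabla\log P_t(x)$, started from $z$ at $t=\infty$. Appendix A.5 gives the precise definition. This is the map that one-step distillation of the exact empirical score aims to learn. Define
$$f^\star=\arg\min_{f\in\mathcal F_W}\|f-F\|,\qquad\mathcal E=\mathbb E\|f^\star-F\|^2/d.$$
The zero student has normalized error $1+o(1)$.

**Theorem 4.6.** *Let $\beta\ne0$ and $p=\lfloor d^{\kappa\log n}\rfloor$ for a fixed $\kappa>0$.*

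*(a) If $\kappa<1/2$, then $\mathcal E\to1$, and $\mathrm{Mem}(f^\star)\to0$ in probability.*

*(b) If $\kappa>1/2$, then*
$$\limsup\mathcal E\le\min\{1-c,\ 2/\sqrt\kappa\},\qquad\liminf\mathbb E\,\mathrm{Rec}(f^\star)\ge1-18/\sqrt\kappa.$$

The proof is in Appendix A.5. We exclude $\beta=0$ because the nonconstant part of every student is then odd, so it cannot fit the even part of $F$.

### 4.5 Multistep Sampling

The probability flow of the population $\gamma$ has zero velocity. The ideal generalizing student is therefore the identity map at every noise level.

**Theorem 4.7.** *Let $\sigma=\tanh$, $n/d\to\psi_n$ and $p/d\to\psi_p$, with $\psi_n,\psi_p\in(0,\infty)$. Fix finite times $t_2>t_3>t_4>0$.*

*(a) Let $m=\lfloor d/\log^6d\rfloor$. Whp there are $f_1,f_2\in\mathcal F_W$ with $\|f_1-\mathrm{id}\|^2=o(d)$ whose two-step sampler satisfies*
$$\mathbb E|Y_2|^2\le3d,\qquad\sum_{i\le m}\min\{\pi_i,1/m\}\ge e^{-1}-o(1).$$

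*(b) Let $\varepsilon=C(1+\psi_n)/\psi_p$, where $C$ is an absolute constant. There are $f_1,\dots,f_4\in\mathcal F_W$ such that, for each $s\le4$ and all $t\in[0,\infty]$,*
$$\tfrac1d\,\mathbb E\,\mathbb E_{y\sim P_t}|f_s(y)-y|^2\le\varepsilon+o(1),$$
*while the four-step sampler has $\mathbb E\,\mathrm{Rec}\ge1-\varepsilon-o(1)$. The outer expectations are over $W$ and the data.*

The proof is in Appendix A.6. The first step makes a small perturbation that saturates a few features in the second step. Those features then act as sharp thresholds of the initial noise. Thus mean-square accuracy on the forward marginals, where distillation draws its inputs, does not control copying by the multistep sampler.

## 5 Conclusion and Discussion

For one-step RFNN students with second moment $O(d)$, memorization of a constant fraction of the training set is impossible far beyond proportional width, whatever the training rule. It becomes possible at width $n^{(1/2+o(1))\log d}$. With four sampling steps, proportional width suffices. This contrast has the same direction as the gap between one and two steps measured by Jiang and Zou.

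Our results concern frozen smooth features and nearly orthogonal data. They do not exclude an additional effect of the consistency objective in networks that learn features. Whether gradient training on that objective ever finds students like those of Theorem 4.7 remains open.

## References

- M. Agarwal and J. Kim. One-step generalization in continuous flows for categorical data. arXiv:2612.31842, 2026.
- W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89, 1992.
- G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications* 15, 2024.
- T. Bonnaire, R. Urfin, G. Biroli and M. Mézard. Why diffusion models don't memorize. arXiv:2505.17638, 2025.
- W. Gao, M. Li, L. Shi and H. Zhou. A quantitative approximation framework for flow distillation in diffusion models. arXiv:2606.03820, 2026.
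- A. J. George, R. Veiga and N. Macris. Denoising score matching with random features. arXiv:2502.00336, 2025.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
- T. Issenhuth, U. Tanielian, J. Mary and D. Picard. Unveiling the latent space geometry of push-forward generative models. *ICML*, 2023.
- B. Jiang and D. Zou. On the memorization of consistency distillation for diffusion models. arXiv:2604.23552, 2026.
- H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous and T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938, 2026.
- M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118, 1994.
- A. L. Levin and D. S. Lubinsky. Christoffel functions, orthogonal polynomials, and Nevai's conjecture for Freud weights. *Constr. Approx.* 8, 1992.
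- S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods. *Appl. Comput. Harmon. Anal.* 59, 2022.
- E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. *NeurIPS*, 2008.
- A. Salmona, V. de Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- Y. Song, P. Dhariwal, M. Chen and I. Sutskever. Consistency models. *ICML*, 2023.
- A. Spagnoletti et al. Iterating consistency models: stability, error bounds and noise schedules. arXiv:2610.03414, 2026.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- T. Yoon, J. Y. Choi, S. Kwon and E. K. Ryu. Diffusion probabilistic models generalize when they fail to memorize. *ICML Workshop*, 2023.

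## A Proofs

Throughout, $d$ is sufficiently large. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $H_j$ for the orthonormal Hermite polynomials.

### A.1 Cited Results and Basic Estimates

**(F1) Spherical harmonics.** The space $\mathcal Y_\ell$ of degree-$\ell$ harmonics has dimension $N_\ell$, with $\binom d\ell\le N_\ell\le d^\ell$. Let $Q_\ell$ be the Gegenbauer polynomial with $Q_\ell(1)=1$, and put $Z_{\ell,u}(\theta)=\sqrt{N_\ell}\,Q_\ell(u\cdot\theta)$. For $Y\in\mathcal Y_\ell$,
$$\langle Z_{\ell,u},Y\rangle=Y(u)/\sqrt{N_\ell},\qquad\langle Z_{\ell,u},Z_{\ell,u'}\rangle=Q_\ell(u\cdot u').$$
Hence, for uniform $u$, the unit vector $Z_{\ell,u}$ has second moment matrix $I/N_\ell$. Also $Q_\ell(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^\ell$, where $\zeta$ is one coordinate of a uniform point on $S^{d-2}$.

**(F2) Gram matrices** (Vershynin, 2012, Theorem 5.62). Let $Z_1,\dots,Z_q$ be independent unit vectors in $\mathbb R^N$ with second moment matrix $I/N$, where $q\le N$. Their Gram matrix $M$ satisfies
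$$\mathbb E\|M-I\|_{\rm op}\le C\sqrt{\mathfrak m\log q},\qquad\mathfrak m=\mathbb E\max_i\sum_{j\ne i}\langle Z_i,Z_j\rangle^2.$$

**(F3) Hypercontractivity** (Nelson, 1973; Beckner, 1992). The Markov operators $H_s\mapsto e^{-\tau s}H_s$ on Gaussian space and $Y\mapsto e^{-\tau\ell}Y$, $Y\in\mathcal Y_\ell$, on the sphere are contractions from $L^{1+e^{-2\tau}}$ to $L^2$. So is their tensor product $T_\tau$ on $\nu$. Applying this to $T_{\tau/2}$ gives
$$\langle\mathbf 1_A,T_\tau\mathbf 1_A\rangle_\nu\le\nu(A)^{1+\tanh(\tau/2)}.$$

**(F4) Christoffel function** (Levin and Lubinsky, 1992). For fixed $\delta>0$, uniformly in $|x|\le(2-\delta)\sqrt D$,
$$\sum_{j<D}H_j(x)^2\asymp\sqrt D/\varphi(x).$$

**(F5) Noise sensitivity** (Ledoux, 1994). Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $(\cos\alpha)I$, where $\alpha\in[0,\pi/2]$. A polyhedron $A$ of Gaussian surface area $S$ satisfies $\mathbb P(\xi\in A,\xi'\notin A)\le\alpha S/\sqrt{2\pi}$.

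**Comparison of $\gamma$ and $\nu$.** Under $\gamma$, the variable $g$ is independent of $\theta$, with density proportional to $\rho^{d-1}e^{-d\rho^2/2}$. On $\mathcal G=\{|g|\le d^{1/12}\}$, the logarithm of this density is a constant plus $-g^2/2+O(d^{-1/4})$. Together with Gaussian concentration, this gives
$$\gamma(\mathcal G^c)+\nu(\mathcal G^c)\le e^{-cd^{1/6}},\qquad \frac{d\nu}{d\gamma}=1+O(d^{-1/4})\ \text{ on }\mathcal G.\tag{3}$$

**Hermite coefficients of $\sigma$.** We use the Fourier integrals
$$\tanh x=\int_0^\infty\frac{\sin\omega x}{\sinh(\pi\omega/2)}\,d\omega,\qquad\operatorname{sech}x=\int_0^\infty\frac{\cos\omega x}{\cosh(\pi\omega/2)}\,d\omega.\tag{4}$$
The $j$th Hermite coefficient of $e^{\mathrm i\omega x}$ is $\mathrm i^j\omega^je^{-\omega^2/2}/\sqrt{j!}$. So each coefficient $\hat\sigma_j$ is an integral whose integrand has constant sign. It is nonzero exactly for $j\in J$, where $J$ is the set of odd integers if $\beta=0$ and of all nonnegative integers otherwise.

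The function $\omega^je^{-\omega^2/2}/\sqrt{j!}$ has order $j^{-1/4}$ for $|\omega-\sqrt j|\le1$, and is everywhere at most $Cj^{-1/4}e^{-(\omega-\sqrt j)^2/2}$. The range $\omega\le1$ contributes $O(1/\sqrt{j!})$ to the integral. Hence, for positive $j\in J$,
$$|\hat\sigma_j|\asymp j^{-1/4}e^{-\pi\sqrt j/2},\qquad\text{and so}\qquad\sum_{j>L}\hat\sigma_j^2\le Ce^{-\pi\sqrt L}.\tag{5}$$

Let $\Pi^{\rm S}_\ell$ project onto spherical harmonics of degree at most $\ell$. Let $\Pi^{\rm H}_\ell$ project onto polynomials of degree at most $\ell$ in $L^2(\gamma)$. Define $c_\ell(\lambda)$ by
$$\sigma(\lambda\sqrt d\,u\cdot\theta)=\sum_\ell c_\ell(\lambda)Z_{\ell,u}(\theta).$$

**Lemma A.1.** *Let $L=O(\log d)$.*

*(i) Each $c_\ell$ is holomorphic and bounded by $C$ on $|\arg\lambda|<\pi/4$. For all real $\lambda$, we have $|c_\ell(\lambda)|\le C$ and $\sum_\ell(c_\ell(\lambda)-c_\ell(1))^2\le C(\lambda-1)^2$.*

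*(ii) If $G$ depends only on $\theta$, then $\|\Pi^{\rm S}_LG-\Pi^{\rm H}_LG\|\le d^{-1/3}\|G\|$.*

*(iii) For $\ell\le L$, we have $|c_\ell(1)|=|\hat\sigma_\ell|+O(d^{-1/3})$, which is $d^{-o(1)}$ if $\ell\in J$. Also $\sum_{\ell>L}c_\ell(1)^2\le Ce^{-\pi\sqrt L}$.*

*Proof.* (i) The function $\sigma$ is bounded and holomorphic on $|\mathrm{Im}\,x|\le|\mathrm{Re}\,x|$. So $\lambda\mapsto\sigma(\lambda\sqrt d\,\theta_1)$ is a bounded holomorphic map from the sector into $L^2$. Use Cauchy's estimate near $\lambda=1$ and boundedness elsewhere.

(ii) Write $G=\sum_jG_j$ with $G_j\in\mathcal Y_j$. The terms with $j>L$ are orthogonal to all polynomials of degree at most $L$. So $\Pi^{\rm H}_LG$ is the closest such polynomial to $\sum_{j\le L}G_j$. One competitor is $\sum_{j\le L}\rho^jG_j$. Since $\sqrt d(\rho-1)$ is subgaussian, $\max_{j\le L}\|\rho^j-1\|\le CL/\sqrt d\le d^{-1/3}$.

(iii) By (i), $\|\sigma(z_1)-\sigma(\sqrt d\,\theta_1)\|\le C/\sqrt d$. Apply (ii) to $\sigma(\sqrt d\,\theta_1)$ at degrees $\ell-1$, $\ell$ and $L$. Then use (5) and $e^{-\pi\sqrt L}=d^{-o(1)}$. ∎

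### A.2 Proof of Lemma 4.1

Adding features enlarges $\mathcal F_W$, so take $p=\lfloor d^k\rfloor$. Write the rows of $W$ as $w_j=\sqrt d\,\lambda_ju_j$ with $|u_j|=1$. Since $\log p=O(\log^2d)$, with probability $1-e^{-cd^{1/3}}$ we have
$$|\lambda_j-1|\le d^{-1/3}\quad\text{and}\quad|u_i\cdot u_j|\le d^{-1/3}\qquad\text{for all }i\ne j.\tag{6}$$
Let $K$ be the least odd integer with $K\ge(1+\eta/2)k$. For large $k_0$, we have $K\ge3$ and $\sqrt L-\sqrt K\ge c\sqrt k$.

**Step 1: Gram matrices.** Put $M_\ell=(Q_\ell(u_i\cdot u_j))_{i,j\le p}$. We claim that whp
$$\|M_\ell-I\|_{\rm op}\le\tfrac12\quad(\ell\ge K),\qquad\|M_\ell\|_{\rm op}\le(1+p/N_\ell)\log^3d\quad(\ell\ge0).\tag{7}$$

By the integral formula in (F1),
$$|Q_\ell(t)|\le(2d^{-1/3})^\ell+e^{-cd^{1/3}}\qquad\text{for }|t|\le d^{-1/3}.$$
Under (6), the off-diagonal absolute row sums of $M_\ell$ are therefore $o(1)$, simultaneously for all $\ell\ge4k$.

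For $1\le\ell<4k$, apply (F2) to $q\le\min\{p,N_\ell\}$ of the vectors $Z_{\ell,u_j}$. Given $u_i$, the variables
$$Q_\ell(u_i\cdot u_j)^2\,\mathbf 1\{|u_i\cdot u_j|\le d^{-1/3}\},\qquad j\ne i,$$
are independent, lie in $[0,b]$ with $b=9d^{-2/3}$, and have mean at most $1/N_\ell$. Their sum $\Sigma_i$ thus satisfies $\mathbb Ee^{\Sigma_i/b}\le e^{2q/(bN_\ell)}$. It follows that
$$\mathfrak m\le2q/N_\ell+b\log p+pe^{-cd^{1/3}}\le2q/N_\ell+d^{-1/2}.$$

If $K\le\ell<4k$, then $N_\ell\ge(d/\ell)^\ell\ge dp$ for large $k_0$. Taking $q=p$ gives $\mathbb E\|M_\ell-I\|_{\rm op}\le Cd^{-1/4}\log d$.

If $1\le\ell<K$, split the vectors into $\lceil p/N_\ell\rceil$ groups of size at most $N_\ell$. The norm $\|M_\ell\|_{\rm op}=\|\sum_jZ_{\ell,u_j}\otimes Z_{\ell,u_j}\|_{\rm op}$ is subadditive over the groups. Hence $\mathbb E\|M_\ell\|_{\rm op}\le C(1+p/N_\ell)\log d$. Finally, $\|M_0\|_{\rm op}=p$.

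Markov's inequality and a union bound over $O(\log d)$ degrees prove (7). From now on we assume (6) and (7).

**Step 2: the norm controls the read-out.** It suffices to treat one output coordinate,
$$f=\text{affine}+\sum_\ell\sum_ja_j\,c_\ell(\lambda_j\rho)\,Z_{\ell,u_j}(\theta).$$
For $|\rho-1|\le d^{-1/3}$, Lemma A.1 gives $|c_K(\lambda_j\rho)|\ge|\hat\sigma_K|/2$. The affine part has no component in $\mathcal Y_K$. At each such radius, (7) shows that the $\mathcal Y_K$ component of $f$ has squared norm at least $\hat\sigma_K^2|a|^2/8$. These radii have probability at least $1/2$, so
$$|a|\le4\|f\|/|\hat\sigma_K|.\tag{8}$$

The feature part of $f$ is therefore bounded pointwise by $C\sqrt p\,|a|\le d^k\|f\|$. The affine part then has norm at most $2d^k\|f\|$, which gives $|f(z)|\le3d^k(1+|z|)\|f\|$. By (3), $\mathcal G^c$ contributes $o(\|f\|^2)$ to $\|f\|_\nu^2$, and $\mathcal G$ contributes at most $2\|f\|^2$. This proves the first claim.

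**Step 3: degrees at most $L$.** The affine part lies in the range of $\Pi_2$. For $\ell\le L$, put $s=L-\ell$, and replace $c_\ell(\lambda_j\rho)$ by its degree-$s$ Taylor polynomial at $\rho=1$. The resulting terms lie in the range of $\Pi_L$.

By Lemma A.1(i), the $i$th Taylor coefficient is at most $C2^i$. The remainder is thus at most $C(4|\rho-1|)^{s+1}$ for every real $\rho$. For $|\rho-1|\le1/4$ this follows by summing the series. Otherwise it follows by bounding the function and the polynomial separately.

Since $\mathbb Eg^{2s+2}\le(2s+2)^{s+1}$, the remainder has mean square at most $C\epsilon^{s+1}$ under $\nu$, where $\epsilon=16(L+1)/d$. We have $1/N_\ell\le\epsilon^\ell$. Also $p\epsilon^L\le1$, because $L\ge(1+\eta)k$ and $\epsilon=d^{-1+o(1)}$. By (7), the total squared error is at most
$$C|a|^2\log^3d\sum_{\ell\le L}(1+p\epsilon^\ell)\,\epsilon^{L+1-\ell}\le C|a|^2(L+1)\,\epsilon\log^3d\le d^{-2/3}|a|^2.$$

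**Step 4: degrees above $L$.** By (7) and Lemma A.1, these terms have squared $\nu$-norm at most
$$\frac32\sum_ja_j^2\,\mathbb E_\nu\sum_{\ell>L}c_\ell(\lambda_j\rho)^2\le C\big(e^{-\pi\sqrt L}+d^{-2/3}\big)|a|^2.$$
Since $d^{-2/3}\le e^{-\pi\sqrt L}$, Steps 3 and 4 together with (5) and (8) give
$$\|f-\Pi_Lf\|_\nu\le CK^{1/4}e^{-\pi(\sqrt L-\sqrt K)/2}\|f\|\le Ce^{-c\sqrt k}\|f\|.\qquad∎$$

### A.3 Proof of Lemma 4.2

For $k<k_0$, use Cauchy–Schwarz and enlarge $C$. Otherwise apply Lemma 4.1 with $\eta/5$, so that $L\le(1+\eta/5)k+1$.

Put $A_i'=A_i\cap\mathcal G$ and $G=d^{-1/2}\sum_ix_i\mathbf 1_{A_i'}$. Then $|G|\le2$. By (3), $\nu(A_i')\le2e^{-(2+\eta)k}$ and
$$d^{-1/2}\Big\langle f,\sum_ix_i\mathbf 1_{A_i}\Big\rangle_{L^2(\gamma)}=\langle f,G\rangle_\nu+O(d^{-1/4})\|f\|.$$

The numbers $\langle\mathbf 1_{A_i'},T_\tau\mathbf 1_{A_j'}\rangle_\nu$ are nonnegative and sum to at most one. The operator $T_\tau$ is positive semidefinite, and $\Pi_L$ is its spectral projection for eigenvalues at least $e^{-\tau L}$. So (1) and (F3) give
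$$\|\Pi_LG\|_\nu^2\le e^{\tau L}\langle G,T_\tau G\rangle_\nu\le e^{\tau L}\Big(2e^{-(2+\eta)k\tanh(\tau/2)}+d^{-1/3}\Big).$$

Choose a constant $\tau>0$ so small that $(2+\eta)\tanh(\tau/2)\ge(1+\eta/3)\tau$ and $2\tau L\le\frac13\log d$. The right side is then at most $Ce^{-ck}$. Therefore
$$|\langle f,G\rangle_\nu|\le\|f\|_\nu\|\Pi_LG\|_\nu+2\|f-\Pi_Lf\|_\nu\le Ce^{-c\sqrt k}\|f\|.$$
This also absorbs the term $O(d^{-1/4})\|f\|$, since $k=O(\log d)$. ∎

### A.4 Proof of Theorem 4.5

For (a), take $k=\kappa\log n$ and choose $\eta$ with $(2+\eta)\kappa<1$. Theorem 4.3 gives
$$\mathrm{Rec}(f)\le n^{(2+\eta)\kappa-1}+C\sqrt M\,e^{-c\sqrt k}\to0.$$

For (b), we first record a version of the sampling argument of Rahimi and Recht (2008).

**Lemma A.2.** *Let $G(\theta)$ be vector-valued and independent of $W$, with harmonic degrees in $J\cap[0,L]$ and $L=O(\log d)$. If $p\ge d^{L+1}$, there is a matrix $B$, depending only on $G$ and $W$, with $\mathbb E_W\|Bh-G\|^2\le d^{-1+o(1)}\|G\|^2$.*

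*Proof.* Write $G=\sum_\ell G_\ell$ and put
$$\alpha(u)=\sum_\ell\sqrt{N_\ell}\,G_\ell(u)/c_\ell(1),\qquad Bh=\frac1p\sum_j\alpha(u_j)h_j.$$
By (F1), the mean of $Bh$ over $W$ is $\sum_\ell G_\ell(\theta)\,\mathbb E_{\lambda_1}[c_\ell(\lambda_1\rho)]/c_\ell(1)$. We have $\mathbb E(\lambda_1\rho-1)^2\le C/d$, so Lemma A.1 bounds the squared bias by $d^{-1+o(1)}\|G\|^2$. The variance is at most $C\,\mathbb E|\alpha(u)|^2/p\le d^{L+o(1)}\|G\|^2/p$. ∎

Fix $\kappa'\in(1/2,\kappa)$, an odd integer $r>C_0$, and $\epsilon>0$ with $(1+2\epsilon)^r\le9/8$. Put
$$q=\lfloor n^{1/r}\rfloor,\qquad m=q^r,\qquad D=\lfloor\kappa'\log q\rfloor.$$
Then $m/n\to1$, $rq\le d$ and $p\ge d^{rD+1}$.

**Step 1: a polynomial detecting a rare event.** For a small constant $\delta$, define $b>0$ by $\varphi(b)/\sqrt D=\delta/q$. Then $b^2/(4D)\to1/(2\kappa')<1$, so (F4) applies on $[b-1,b]$. This is where $\kappa>1/2$ is used. Put
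$$\mathcal K(x,y)=\sum_{j\le D,\ j\text{ odd}}H_j(x)H_j(y),\qquad P(x)=\frac{\mathcal K(x,b)}{\mathcal K(b,b)}.$$

The recurrence $xH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$ bounds the even terms by their odd neighbors:
$$\sum_{j<D}H_j(b)^2\le(1+4D/b^2)\,\mathcal K(b,b).$$
By (F4), $\|P\|^2=1/\mathcal K(b,b)\le C\varphi(b)/\sqrt D=C\delta/q$, with $C$ independent of $\delta$. Choose $\delta$ so that $\|P\|^2\le\epsilon^2/(2q)$.

We have $\|P'\|^2\le D\|P\|^2$. For $x\in[b-1,b]$, Cauchy–Schwarz and (F4) give
$$P'(x)^2\le D\|P\|^2\sum_{j<D}H_j(x)^2\le CD\,\varphi(b)/\varphi(x)\le CD.$$
Since $P(b)=1$, it follows that $|P-1|\le\epsilon$ on an interval $[b-c/\sqrt D,b]$. Its Gaussian measure is at least $c\delta/q$.

**Step 2: an approximate one-hot map.** Take $r$ disjoint blocks of $q$ coordinates of $z$, and put
$$\Psi^{(l)}(z)=\big(P(z_{l,1}),\dots,P(z_{l,q})\big),\qquad\Psi=\Psi^{(1)}\otimes\dots\otimes\Psi^{(r)}\in\mathbb R^m.$$
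By Markov's inequality, $\sum_{j\ne i}P(z_{l,j})^2\le\epsilon^2$ with probability at least $1/2$, independently of $z_{l,i}$. So for each $i\le q$, we have $|\Psi^{(l)}-e_i|\le2\epsilon$ with probability at least $c/q$.

By independence of the blocks, each of the $m$ disjoint events $|\Psi-e_i|\le1/8$ has probability at least $c_1/m$, for a constant $c_1>0$. Also $\|\Psi\|^2=(q\|P\|^2)^r\le1$.

For a radius $R$, let $A(R)$ be the probability of the union of these events given $|z|=R$. Put $S(R)=\mathbb E|\Psi(R\theta)|^2$. Averaging over $R=|z|$ shows that some $R$ satisfies $A(R)-\frac{c_1}2S(R)\ge\frac{c_1}2$. Fix this $R$ and put $G(\theta)=\Psi(R\theta)$.

Then $\|G\|^2\le2/c_1$. By symmetry under permutations within blocks, each event $|G-e_i|\le1/8$ has probability $A(R)/m\ge c_1/(2m)$.

**Step 3: the student.** The map $G$ is odd and has degree at most $rD$. By Lemma A.2, whp there is $\hat G=B'h$, independent of the data, with $\|\hat G-G\|=o(1)$. Put $f=X\hat G$, where $X$ has columns $x_1,\dots,x_m$.

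Outside a set of $z$ of measure $o(1)$, the bound $|G-e_i|\le1/8$ implies $|\hat G-e_i|\le1/4$. For such a $z$, the vector $f(z)-x_i=X(\hat G(z)-e_i)$ is centered Gaussian over the data, with covariance at most $I_d/16$. Its norm is at most $\sqrt d/3$, except with probability $e^{-cd}$. Fubini's theorem, Markov's inequality and (2) now give $\mathrm{Rec}(f)\ge c_1/2-o(1)$ whp.

Finally, given $W$, the quantity $\|f\|^2$ is a sum of independent $\chi^2_d$ variables with nonnegative weights totaling $\|\hat G\|^2$. Hence $\|f\|^2\le3d/c_1$ whp. ∎

### A.5 Proof of Theorem 4.6

**Step 1: the flow map.** Put $\hat x_i=x_i/\sqrt d$, $y=x/\sqrt{\Delta_t}$ and $a=\sqrt d\,e^{-t}/\sqrt{\Delta_t}$. The probability flow becomes
$$\frac{dy}{da}=\sum_i\omega_i\hat x_i,\qquad y(0)=z,$$
where the posterior weights sum to one and satisfy
$$\omega_i\propto e^{a\,m_i},\qquad m_i=\langle y,\hat x_i\rangle-\tfrac a2|\hat x_i|^2.$$
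Define $F(z)=\lim_{a\to\infty}\sqrt d\,y(a)/a$, and put $F(z)=0$ if the limit does not exist. Then $|F|\le\max_i|x_i|$. Since $y(a)$ has law $\frac1n\sum_i\mathcal N(a\hat x_i,I_d)$, Fatou's lemma gives $\gamma(F=x_i)\le1/n$.

Let $i=i(z)$ maximize $\langle z,\hat x_i\rangle$, and suppose that it leads all other indices by at least $\delta=d^{-1/8}$. Under (1),
$$(m_i-m_j)'\ge\omega_i-\omega_j-3d^{-1/3}.$$
All the gaps $m_i-m_j$ therefore stay at least $\delta/2$ until $a_0=\delta d^{1/3}/6$. Since $a_0\delta/2=d^{1/12}/12\gg\log n$, we then have $\omega_i\ge0.9$. From that point on, every gap increases at rate at least $1/2$. So $\omega_i\to1$ and $F(z)=x_i$.

For $n$ independent standard Gaussians $\xi_j$, integration by parts gives
$$n(n-1)\int\varphi^2\Phi^{n-2}=\mathbb E\max_j\xi_j\le\sqrt{2\log n}.\tag{9}$$
The probability that the two largest differ by at most $u$ is therefore
$$n(n-1)\int\varphi(x)\Phi(x)^{n-2}\big(\Phi(x+u)-\Phi(x)\big)\,dx\le u\sqrt{2\log n}+(n+1)2^{-n},$$
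where the last term covers $x<0$.

Given $z$, the scores $\langle z,\hat x_j\rangle$ are i.i.d. $\mathcal N(0,\rho^2)$. So the required lead holds with probability $1-o(1)$. With $F_0(z)=x_{i(z)}$, we conclude that
$$\mathbb E\,\gamma(F\ne F_0)=o(1),\qquad\mathbb E\|F-F_0\|^2=o(d).\tag{10}$$
Here and below we use that $\max_i|x_i|^2/d$ is bounded in $L^2$.

**Step 2: below the threshold.** Apply Lemma 4.2 with $k=\kappa\log n$, $(2+\eta)\kappa<1$ and $A_i=\{F=x_i\}$. By (10), these sets whp cover all but $o(1)$ of $\gamma$. So whp
$$\|f^\star\|^2=\langle f^\star,F\rangle\le o(\sqrt d)\,\|f^\star\|.$$
Hence $\|f^\star\|^2=o(d)$. This gives $\mathcal E\to1$, and (2) with Markov's inequality gives $\mathrm{Mem}(f^\star)\to0$.

**Step 3: above the threshold.** Fix $\kappa'\in(1/2,\kappa)$, and put
$$L=\lfloor\kappa'\log n\rfloor,\qquad\mu=\mathbb E\|\Pi^{\rm H}_LF_0\|^2/d.$$
The map $F_0$ depends only on $\theta$ and is independent of $W$. Apply Lemma A.2 to $\Pi^{\rm S}_LF_0$. With Lemma A.1(ii) and (10), this gives $\mathcal E\le1-\mu+o(1)$.

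Let $z,z'$ be standard Gaussian vectors with correlation $e^{-\tau}$. The Hermite expansion of $F_0$ and the near-orthogonality of the data give
$$\mathbb P\big(i(z)=i(z')\big)=\tfrac1d\,\mathbb E\langle F_0(z),F_0(z')\rangle+o(1)\le\mu+e^{-\tau L}(1-\mu)+o(1).\tag{11}$$
Given $z,z'$, the normalized score pairs are i.i.d. standard Gaussian pairs with correlation $\cos\alpha$, where $\alpha$ is the angle between $z$ and $z'$. Whp, $\cos\alpha=e^{-\tau}+O(d^{-1/3})$. We use (11) twice.

First take $\tau=1/L$. Then whp $\alpha\le(1+o(1))\sqrt{2/L}$. By (9), the Gaussian surface areas of the $n$ argmax cells in $\mathbb R^n$ sum to $\sqrt2\,\mathbb E\max_j\xi_j$. So (F5) gives
$$\mathbb P\big(i(z)\ne i(z')\big)\le2/\sqrt{\pi\kappa'}+o(1).$$
By (11), the same expression bounds $(1-e^{-1})(1-\mu)$. Since $(1-e^{-1})\sqrt\pi>1$, letting $\kappa'\uparrow\kappa$ gives $\limsup\mathcal E\le2/\sqrt\kappa$.

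Next take $\tau=u/\log n$ for a constant $u$, and define $b$ by $\bar\Phi(b)=1/n$. The two maximizers agree if one pair has both scores above $b$ and all other scores are below $b$. Given $z,z'$, this has probability at least
$$\bar\Phi\big(b\tan(\alpha/2)\big)(1-2/n)^{n-1},$$
which converges in probability to $e^{-2}\bar\Phi(\sqrt u)$. By (11),
$$\liminf\mu\ge e^{-2}\bar\Phi(\sqrt u)-e^{-\kappa'u}.$$
This is positive for large $u$, because $\kappa'>1/2$.

Finally, the cells $\{F=x_i\}$ have measure at most $1/n$. So (2), (10) and Markov's inequality give $\mathbb E\,\mathrm{Rec}(f^\star)\ge1-9\mathcal E-o(1)$. ∎

### A.6 Proof of Theorem 4.7

Both parts reserve $o(d)$ rows $w_j$ of $W$. Whp the matrix with rows $w_j/\sqrt d$ has a right inverse of operator norm at most 2. Its columns $v_j$ satisfy $w_i\cdot v_j/\sqrt d=\mathbf 1_{i=j}$. On the exceptional event, set $v_j=0$. Put
$$S_j(y)=\tfrac12\big(1+\tanh(w_j\cdot y/\sqrt d)\big).$$

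Let $\zeta_1=z$ and $\zeta_s=e^{-t_s}\zeta_{s-1}+\sqrt{\Delta_{t_s}}\,\xi_s$. Each $\zeta_s$ has law $\gamma$. With probability $1-d^{-\omega(1)}$, all reserved rows satisfy $|w_j\cdot\zeta_2|/\sqrt d\le\log d$.

**Part (a).** Reserve $m$ rows and define $b$ by $\bar\Phi(b)=1/m$. Put
$$f_1(y)=y+\log^2d\sum_{j\le m}(y_j-b)v_j,\qquad f_2(y)=\sum_{j\le m}x_jS_j(y).$$
Then $\|f_1-\mathrm{id}\|^2\le4m(1+b^2)\log^4d=o(d)$.

In the second step, the $j$th preactivation is
$$e^{-t_2}(z_j-b)\log^2d+w_j\cdot\zeta_2/\sqrt d.$$
Let $\delta=(\log d)^{-3/4}$. Outside the negligible event above, $S_j=\mathbf 1_{z_j>b}+d^{-\omega(1)}$ whenever $|z_j-b|\ge\delta$. Since $b\delta\to0$, we have $m\bar\Phi(b\pm\delta)\to1$.

For each $i\le m$, with probability $(e^{-1}+o(1))/m$ we have $z_i>b+\delta$ and $z_j<b-\delta$ for all other $j\le m$. The output is then $x_i+o(1)$, which proves the bound on the $\pi_i$.

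Whp the matrix with columns $x_1,\dots,x_m$ has squared operator norm at most $2d$. Hence
$$\mathbb E|Y_2|^2\le2d\sum_j\mathbb ES_j\le2d\big(m\bar\Phi(b-\delta)+o(1)\big)\le3d.$$

**Part (b).** Put $r=11$ and $q=\lfloor n^{1/11}\rfloor$. Index $q^r=(1-o(1))n$ of the samples by labels $\mathbf i\in[q]^r$.

Reserve rows indexed by $(l,j)$ with $l\le r$ and $1\le j<q$. Set $S_{l,0}=1$, $S_{l,q}=0$ and $b_j=\Phi^{-1}(j/q)$. Choose $rq$ distinct coordinate vectors $e_{l,j}$, and let $\Pi$ project onto their span. Define
$$\begin{aligned}
f_1(y)&=y+d^{1/4}\sum_{l\le r}\sum_{j<q}(y_l-b_j)\,v_{l,j},\\
f_2(y)&=y+d^{0.4}\sum_{l\le r}\sum_{j\le q}\big(S_{l,j-1}(y)-S_{l,j}(y)\big)e_{l,j},\\
f_3(y)&=y+e^{t_3+t_4}d^{0.1}\,\Pi y.
\end{aligned}$$
Their squared distances from the identity in $L^2(\gamma)$ are $o(d^{0.6})$, $o(d^{0.9})$ and $o(d^{0.3})$. These maps do not depend on the data, and the average of $P_t$ over the data is $\gamma$. This proves the closeness claim for $s\le3$.

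*The input to the fourth step.* Define the label $\mathbf i=\mathbf i(z)$ by $z_l\in(b_{i_l-1},b_{i_l}]$. It is uniform on $[q]^r$. Put $e_{\mathbf i}=\sum_le_{l,i_l}$.

With probability $1-O(qd^{-1/8})=1-o(1)$, all $|z_l-b_j|$ exceed $d^{-1/8}$. As in part (a), the second step then has $S_{l,j}=\mathbf 1_{z_l>b_j}+d^{-\omega(1)}$. The inputs to the third and fourth steps are therefore
$$\zeta_3+e^{-t_3}d^{0.4}e_{\mathbf i}+O_{\mathbb P}(d^{0.3})\qquad\text{and}\qquad y=\zeta_4+\sqrt d\,e_{\mathbf i}+O_{\mathbb P}(d^{0.4}),$$
with errors measured in Euclidean norm. So, in probability,
$$|y|/\sqrt d\to\rho_0:=\sqrt{12},\qquad|\Pi y/\sqrt d-e_{\mathbf i}|\to0.\tag{12}$$

*The decoder.* Put $\chi_j(\rho)=\mathbb E\tanh^{(j)}(\rho\xi)$ for a standard normal $\xi$. These functions are bounded and continuous. The function $\chi_1$ is strictly decreasing on $[0,\infty)$, and $\chi_r$ never vanishes, by differentiating (4).

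Let $\Lambda=1/(\chi_1(1)-\chi_1(\rho_0))$. Let $X$ be the matrix of the labeled samples, and put $\Theta(w)=\big(\prod_l\langle w,e_{l,i_l}\rangle\big)_{\mathbf i\in[q]^r}$. Summing over the $p'=(1-o(1))p$ unreserved rows, define
$$\alpha(w)=\Lambda\sqrt d\,w+\frac{X\Theta(w)}{\chi_r(\rho_0)},\qquad f_4(y)=-\Lambda\chi_1(\rho_0)\,y+\frac1{p'}\sum_j\alpha(w_j)h_j(y).$$
With $\rho=|y|/\sqrt d$, Gaussian integration by parts shows that the mean of $f_4(y)$ over these rows is
$$\bar f_4(y)=\frac{\chi_1(\rho)-\chi_1(\rho_0)}{\chi_1(1)-\chi_1(\rho_0)}\,y+\frac{\chi_r(\rho)}{\chi_r(\rho_0)}\,X\Theta(y/\sqrt d).$$

The entries of $\Theta$ are orthonormal under $\gamma$. So for any input $y$ independent of the unreserved rows,
$$\mathbb E|f_4(y)-\bar f_4(y)|^2\le\mathbb E|\alpha(w)|^2/p'\le C(d^2+nd)/p',\tag{13}$$
with $C$ absolute. This applies both to $y\sim P_t$ and to the input of the sampler.

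For $y\sim P_t$, the marginal law of $y$ is $\gamma$. So $\rho\to1$, and the first term of $\bar f_4(y)$ differs from $y$ by $o(d)$ in mean square. The second term is $o(d)$ in mean square by Cauchy–Schwarz, since $\mathbb E\|X\|_{\rm op}^4=O(d^2)$ and $\mathbb E|\Theta(y/\sqrt d)|^4=O((q/d)^{2r})$. With (13), this proves the closeness claim for $f_4$.

For the input of the sampler, (12) shows that the first term of $\bar f_4(y)$ is $o_{\mathbb P}(\sqrt d)$. It also shows that $\Theta(y/\sqrt d)$ is within $o_{\mathbb P}(1)$ of the basis vector with label $\mathbf i$. Thus $|\bar f_4(y)-x_{\mathbf i}|=o_{\mathbb P}(\sqrt d)$.

By (13), Markov's inequality and (2), the output $Y_4$ copies $x_{\mathbf i}$ with probability at least $1-C(1+\psi_n)/\psi_p-o(1)$. The label is uniform on $(1-o(1))n$ samples, so the same bound holds for $\mathbb E\,\mathrm{Rec}$. ∎
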